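# On optimal sampling for optimization and interpolation over the standard simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a finite set of points can control the polynomials of degree $n$ on the standard simplex with $m$ vertices. For all $m\ge3$ and $2\le n\le r$, the least norming constant of a set with as many points as the regular grid of order $r$ lies between $\cosh(c\Phi)$ and $\cosh(C\Phi)$. Here $c,C>0$ are absolute constants and
$$\Phi=\sqrt{\min(m,n)\min(m,r)}\;\ln\Big(1+\frac{n}{r-n+\min(m,n)}\Big).$$
Uniformly in the dimension, this gives the order of the logarithm of the optimal Lebesgue constant and the order of the error of the best grid search for polynomials. It also gives the order of the worst-case error of deterministic derivative-free minimization, for functions with a prescribed power rate of polynomial approximation. For fixed degree and $m\to\infty$ we find the optimal constant exactly, if slight oversampling is allowed. In this limit every choice of interpolation nodes has Lebesgue constant at least $(3.59\ldots)^{n-o(n)}$.

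**Keywords:** global optimization, standard simplex, Lebesgue constant, norming set, multivariate Bernstein approximation, derivative-free optimization

**AMS classification:** 90C60, 90C56, 41A05, 41A63.

## 1 Introduction

We consider the problem
$$\underline f:=\min\{f(x):x\in\Delta_m\},\qquad \Delta_m:=\Big\{x\in\mathbb R^m:x\ge0,\ \sum_i x_i=1\Big\},\tag{1.1}$$
where the continuous function $f$ is accessible only through its values.

De Klerk, Den Hertog and Elabwabi [8] analysed two methods for (1.1). The first returns the best point of the regular grid
$$\Delta(m,r):=\{x\in\Delta_m:rx\in\mathbb N_0^m\},\qquad N(m,r):=|\Delta(m,r)|=\binom{m+r-1}{r}.$$
The second interpolates $f$ on such a grid and minimizes the interpolant. Its error bound contains the Lebesgue constant of the grid, which is exponential in the degree. On an interval Chebyshev nodes remove this defect, and the lack of comparable nodes in general dimension is pointed out in [8, §6].

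In this paper we determine what the best choice of $N(m,r)$ points can achieve in either method.

### 1.1 Norming constants

Let $P_n$ be the space of polynomials of degree at most $n$, restricted to $\Delta_m$. Its dimension is $N(m,n)$. Write $\|f\|_X:=\max_X|f|$ and $\|f\|:=\|f\|_{\Delta_m}$.

**Definition 1.1** *The norming constant of a finite set $X\subset\Delta_m$ is*
$$\sigma_n(X):=\sup\{\|p\|:p\in P_n,\ \|p\|_X\le1\}.$$
*For $r\ge n$ we put $\sigma(m,n,r):=\inf\{\sigma_n(X):|X|\le N(m,r)\}$.*

If $|X|=N(m,n)$, then $\sigma_n(X)$ is finite exactly when interpolation on $X$ is poised, and it then equals the Lebesgue constant of $X$. Hence $\Lambda(m,n):=\sigma(m,n,n)$ is the optimal Lebesgue constant.

### 1.2 Known results

Bos [4] proved that
$$\sigma_n(\Delta(m,n))\le\binom{2n-1}{n}\le4^n.\tag{1.2}$$
Fekete points give $\Lambda(m,n)\le N(m,n)$. With twice as many points one can achieve a norming constant $O(\sqrt{N(m,n)})$ [14].

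Sets with bounded norming constant are known as polynomial meshes [6]. Explicit meshes on the simplex are given in [2]. Dai and Prymak [7] showed that every convex body of dimension $d$ has a mesh of $C_dn^d$ points. The relation between norming constants and sampling redundancy is studied in [12].

De Klerk, Laurent and Parrilo [9] bounded the relative error of minimizing $p\in P_n$ over $\Delta(m,r)$ by $\binom n2\binom{2n-1}{n}n^n/r$; see also [10]. Zhandry's analysis of small-range distributions [17], which concerns quantum algorithms, can be adapted to give $O(n^3/r)$.

We know of no earlier matching upper and lower bounds that are uniform in the dimension, the degree and the number of points.

### 1.3 New results

#### Notation

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$. Throughout,
$$\nu:=\min(m,n),\qquad s:=\min(m,r),\qquad u:=r-n+m,$$
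$$\Phi:=\sqrt{\nu s}\,\ln\Big(1+\frac n{r-n+\nu}\Big),\qquad \Phi_0:=\frac nr\sqrt{\nu s}.\tag{1.3}$$
For $r\ge n$ one has $\Phi\ge\Phi_0/2$, and for $r\ge2n$ also $\Phi\le2\Phi_0$.

#### Main results

**Theorem 1.1** *For all integers $m\ge3$ and $2\le n\le r$,*
$$\cosh(c\Phi)\le\sigma(m,n,r)\le\cosh(C\Phi).$$
*In particular, $\ln\Lambda(m,n)\asymp\min(m,n)\ln(2+n/m)$.*

The formula covers three regimes.

| Range | Order of $\Phi$ |
|---|---|
| $m\le n$ | $m\ln(1+n/u)$ |
| $n\le m\le r$ | $\sqrt{mn^3}/r$ |
| $r\le m$ | $\sqrt{n^3/r}$ |

Thus the logarithmic Lebesgue constant of Chebyshev nodes has no counterpart for $m\ge3$. Up to a fixed power, Fekete points are optimal interpolation nodes for $m\le n$, and the regular grid is optimal for $m\ge n$.

As $m\to\infty$ the problem has an exact solution. For $2\le n\le r$, define the linear program
$$\lambda(n,r):=\max\{q(0):q\in\mathbb R[t],\ \deg q<n,\ |q(1/k)|\le1\ (k=1,\dots,r)\}.\tag{1.4}$$

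**Theorem 1.2** *Fix $2\le n\le r$.*

1. *For every $m$, the set $\bigcup_{k\le r}\Delta(m,k)$ has at most $(1+r/m)N(m,r)$ points and norming constant at most $\lambda(n,r)$.*
2. *If $X_m\subset\Delta_m$ and $|X_m|=o(m^{r+1})$, then $\liminf_{m\to\infty}\sigma_n(X_m)\ge\lambda(n,r)$.*

*Moreover,*
$$\lambda(n,n)=\frac1{n!}\sum_{k=1}^n\binom nkk^n=\gamma^{\,n+o(n)},\tag{1.5}$$
*where $\gamma=3.5911\ldots$ solves $\ln\gamma=1+1/\gamma$.*

Sections 2 and 3 contain the tools and the proof of Theorem 1.2. Sections 4 and 5 prove the two halves of Theorem 1.1. The consequences for problem (1.1) are derived in Section 6.

## 2 Polynomials on the simplex and on the sphere

Squares and square roots of vectors are taken coordinatewise. For $p\in P_n$, let $\tilde p(z):=p(z^2)$ on the unit sphere $\mathbb S\subset\mathbb R^m$. Every polynomial of degree at most $2n$ that is even in each variable arises in this way.

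On a great circle, $\tilde p$ is a trigonometric polynomial of degree at most $2n$. By Bernstein's inequality its $j$th derivative is at most $(2n)^j\|p\|$ in absolute value.

We use the Hellinger distance $h(x,y):=\|\sqrt x-\sqrt y\|_2$ and its closed balls $U(a,\rho)\subset\Delta_m$.

**Lemma 2.1** *For $0<\rho\le1$, the simplex is covered by at most $(12/\rho)^{m-1}$ balls $U(a,\rho)$. A ball $U(x,t)$ is covered by at most $(1+2t/\rho)^m$ of them.*

*Proof.* Take a maximal $\rho$-separated subset. The Euclidean balls of radius $\rho/2$ around the square roots of its points have disjoint interiors. They lie in the shell with radii $1\pm\rho/2$ in the first case, and in a ball of radius $t+\rho/2$ in the second. Comparing volumes gives the bounds $2m(3/\rho)^{m-1}$ and $(1+2t/\rho)^m$. □

Let $\mathbb B$ be the unit ball of $\mathbb R^{m-1}$.

**Lemma 2.2** *For each $a\in\Delta_m$ and $\rho>0$ there is a map $\psi:\mathbb B\to\Delta_m$, with image containing $U(a,\rho)$, that has the following property. If $p\in P_n$ and $D\ge200n\rho$ is a positive integer, then*
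$$\|p\circ\psi-q\|_{\mathbb B}\le16^{-D}\|p\|$$
*for some polynomial $q$ of degree less than $D$.*

*Proof.* Identify $\mathbb R^{m-1}$ with the tangent space of $\mathbb S$ at $\sqrt a$, and put $\psi(v):=(\exp_{\sqrt a}(2\rho v))^2$, where $\exp$ is the exponential map of the sphere. The image contains $U(a,\rho)$, since geodesic distance is at most twice Euclidean distance.

For $v\in\mathbb B$, the $D$th derivative of $t\mapsto p(\psi(tv))$ is bounded by $(4n\rho)^D\|p\|$. So the Taylor polynomial of $p\circ\psi$ at $0$ has error at most $(4en\rho/D)^D\|p\|\le16^{-D}\|p\|$. □

We also use two standard facts. First, a $d$-dimensional space of continuous functions on a compact set has a set $Y$ of $d$ *Fekete points*, obtained by maximizing the modulus of the Vandermonde determinant. Their Lagrange functions satisfy $|l_\theta|\le1$. Hence $\max|q|\le d\|q\|_Y$ on that space.

Second, the sets $\{v>0\}$, with $v$ in a $d$-dimensional function space, have VC-dimension at most $d$. The $\epsilon$-net theorem therefore gives the following.

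**Theorem 2.1 (Haussler and Welzl [11])** *Let $V$ be a $d$-dimensional space of functions on a finite probability space, and let $0<\delta\le1/2$. Some set of at most $Cd/\delta^2$ points meets every set $\{v>0\}$, $v\in V$, of probability at least $\delta$.*

## 3 Extrapolation of Bernstein operators

Linear combinations of Bernstein operators go back to Butzer [5]. Lemma 3.2, and Lemma 3.1 in the range $R\ge n^3$, are essentially contained in [17].

### 3.1 The univariate problem

By linear programming duality there are weights $w_1,\dots,w_R$, at most $n$ of them nonzero, such that
$$\sum_k|w_k|=\lambda(n,R),\qquad q(0)=\sum_kw_kq(1/k)\quad(\deg q<n).\tag{3.6}$$
For $R=n$, Lagrange's formula gives $w_k=(-1)^{n-k}\binom nkk^n/n!$. By Stirling's formula,
$$\lim_{n\to\infty}\lambda(n,n)^{1/n}=e\max_{0<t<1}\Big(\frac t{1-t}\Big)^{1-t}=\gamma.$$
This proves (1.5). We also have $1<\lambda(n,R)\le\lambda(n,n)\le(2e)^n$, where the first inequality comes from $q(t)=1+1/R-t$.

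**Lemma 3.1** *For $2\le n\le R$ one has $\lambda(n,R)\le\cosh\big(C\sqrt{n^3/R}\big)$.*

*Proof.* Put $\phi=\sqrt{n^3/R}$. If $R/n$ is bounded, then $\phi\asymp n$ and the bound $(2e)^n$ suffices. So assume that $R/n$ is large. Let $q$ be optimal in (1.4), and define
$$\Psi(t):=q\Big(\frac{\sin^2t}{300n}\Big)\cos^{2n}t,\qquad A:=\max|\Psi|=|\Psi(t^*)|,\quad t^*\in[0,\pi/2].$$
The function $\Psi$ is an even trigonometric polynomial of degree at most $4n$.

The polynomial $v\mapsto q(v/(300n))$ is bounded by $2^nA$ on $[0,1/2]$. By Chebyshev's growth inequality it is bounded by $2^nT_n(3)A\le12^nA$ on $[0,1]$, where $T_n$ is the Chebyshev polynomial. Thus $\cos^2t^*\ge1/12$, and $t^*<1.3$.

Call $t\in(0,\pi/2]$ a node if $k(t):=300n/\sin^2t$ is an integer not exceeding $R$. At the nodes, $|\Psi|\le1$. The smallest node $t_0$ satisfies $nt_0\le C\phi$ and $t_0\le0.04$. Since $|k'|\ge100n$ on $(0,1.4]$, every closed subinterval of $[t_0,1.4]$ of length $\delta:=1/(100n)$ contains a node.

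Let $D=\lceil t_0/\delta\rceil\le1+C\phi$, and choose nodes
$$t_j\in\max(t^*,t_0)+[(2j-2)\delta,(2j-1)\delta]\qquad(j=1,\dots,D).$$
Then $|t_j-t^*|\le3D\delta$ and $|t_i-t_j|\ge|i-j|\delta$. Lagrange interpolation with remainder, together with Bernstein's inequality, gives
$$A\le\sum_{j=1}^D\frac{(3D)^{D-1}}{(j-1)!(D-j)!}+\frac{(12nD\delta)^D}{D!}A\le(6e)^D+\frac A2.$$
So $q(0)\le A\le2(6e)^D$, which proves the lemma for $\phi\ge1$.

For $\phi\le1$ we have $A\le C$. As $\Psi'(0)=0$, it follows that
$$q(0)\le|\Psi(t_0)|+8n^2t_0^2A\le1+C\phi^2.\qquad\square$$

### 3.2 The multivariate problem

The Bernstein operator of order $k$ is
$$B_k(f)(x):=\sum_{|\alpha|=k}f\Big(\frac\alpha k\Big)\frac{k!}{\alpha!}x^\alpha=\mathbb E\,f\Big(\frac{\xi_1+\dots+\xi_k}k\Big).$$
Here $\alpha\in\mathbb N_0^m$, and the $\xi_i$ are independent random vertices of $\Delta_m$ with mean $x$.

**Lemma 3.2** *With the weights (3.6), one has $p=\sum_kw_kB_k(p)$ for all $p\in P_n$.*

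*Proof.* Write $p(y)=L(y,\dots,y)$ on $\Delta_m$, with $L$ an $n$-linear form. Then
$$B_k(p)(x)=k^{-n}\sum_{i_1,\dots,i_n\le k}\mathbb E\,L(\xi_{i_1},\dots,\xi_{i_n}).$$
Each expectation depends only on which indices coincide. A pattern with $j$ distinct indices has total weight $k(k-1)\cdots(k-j+1)/k^n$. This is a polynomial in $1/k$ of degree less than $n$. Its constant term is $0$ for $j<n$ and $1$ for $j=n$. Hence $B_k(p)(x)=q(1/k)$, where $\deg q<n$ and $q(0)=p(x)$. □

*Proof of Theorem 1.2.* Part 1 follows from Lemma 3.2, because $\|B_k(p)\|\le\|p\|_{\Delta(m,k)}$ and $\sum_{k\le r}N(m,k)\le\binom{m+r}r$.

For part 2, let $q$ be optimal in (1.4), and fix $M>r$. Let $y^{(k)}\in\Delta_M$ have $k$ coordinates equal to $1/k$. The elementary symmetric polynomials satisfy
$$e_j(y^{(k)})=\frac1{j!}\prod_{i=1}^{j-1}\Big(1-\frac ik\Big).$$
For $j=1,\dots,n$, these form a basis of the polynomials in $1/k$ of degree less than $n$. So there is a form $F=\sum_{j=1}^nc_je_je_1^{n-j}$ with $F(y^{(k)})=q(1/k)$ for all $k\le M$.

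We claim that $|F|\le1$ on every face of $\Delta_M$ with $r$ vertices; the argument is classical [13]. Take a maximizer of $\pm F$ on the face with minimal support, and suppose that it has two unequal positive coordinates $y_i,y_j$. With their sum and the other coordinates fixed, $\pm F$ has the form $A+By_iy_j$. If $B>0$, equalizing the two coordinates increases the value. If $B\le0$, merging them gives a maximizer of smaller support. So the maximizer is some $y^{(k)}$ with $k\le r$, which proves the claim.

Let $\epsilon>0$. By homogeneity and uniform continuity there is a $\delta>0$ such that $|F(y)|\le1+\epsilon$ whenever $y\ge0$, $\sum y_i\le1$, and at most $r$ coordinates exceed $\delta$.

Choose a random $M$-subset $S$ of $\{1,\dots,m\}$. A given $x\in\Delta_m$ has more than $r$ coordinates above $\delta$ in $S$ with probability at most $(M/(\delta m))^{r+1}$. For large $m$, some $S$ avoids this event for all $x\in X_m$. The polynomial $x\mapsto F(x_S)$ then shows that $\sigma_n(X_m)\ge q(1/M)/(1+\epsilon)$. Let $\epsilon\to0$ and $M\to\infty$. □

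The next lemma is a local version of the known estimates for Shtarkov's sum in universal coding.

**Lemma 3.3** *If $k\rho^2\le m$, then $\displaystyle\sum_{|\alpha|=k}\ \max_{x\in U(a,\rho)}\frac{k!}{\alpha!}x^\alpha\le C^m$.*

*Proof.* The inequalities $k!\le e\sqrt k(k/e)^k$, $j!\ge\sqrt{j+1}\,(j/e)^j$ and $\ln v\le2(\sqrt v-1)$ give
$$\frac{k!}{\alpha!}x^\alpha\le\frac{e\sqrt k}{\prod_i\sqrt{\alpha_i+1}}\prod_{\alpha_i>0}\Big(\frac{kx_i}{\alpha_i}\Big)^{\alpha_i}\le\frac{e\sqrt k}{\prod_i\sqrt{\alpha_i+1}}\;e^{-\|\sqrt\alpha-\sqrt{kx}\|_2^2}.$$
On $U(a,\rho)$ we have $\|\sqrt\alpha-\sqrt{kx}\|_2^2\ge\frac12\|\sqrt\alpha-\sqrt{ka}\|_2^2-m$. The maximum is therefore at most $e^{m+1}\sqrt k\prod_ig_i(\alpha_i)$, where
$$g_i(j):=(j+1)^{-1/2}e^{-(\sqrt j-\sqrt{ka_i})^2/2}.$$
Grouping the terms by the value of $\lfloor\sqrt j\rfloor$ shows that $\sum_{j\ge0}g_i(j)\le C$.

Every $\alpha$ has a coordinate $\alpha_i\ge k/m$, and for it $\sqrt k\,g_i(\alpha_i)\le\sqrt m$. Summing over $i$ and over the other coordinates, which determine $\alpha$, gives the bound $e^{m+1}m^{3/2}C^{m-1}$. □

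## 4 Upper bounds

We first treat mild oversampling. Multiplying by a localized kernel and interpolating at Fekete points is a device used on the sphere in [15]. To make it uniform in $m$, we count the Fekete points in a ball by a rank argument.

**Theorem 4.1** *If $m\le n\le r$, then $\sigma(m,n,r)\le(Cr/u)^m$.*

*Proof.* Let $X$ be a set of Fekete points for $P_r$. Apply Lemma 2.2 with degree $r$, $\rho=m/r$ and $D=200m$. The polynomials of degree less than $D$ on $\mathbb B$ form a space of dimension $k<4^D$.

Suppose that $U(a,m/r)$ contains $k+1$ points of $X$. The identity matrix $(l_\theta(\theta'))$ indexed by these points is then entrywise within $16^{-D}<1/(k+1)$ of a matrix of rank at most $k$. This is impossible, since such a matrix is strictly diagonally dominant. By Lemma 2.1, therefore,
$$|X\cap U(x,t)|\le C^m(1+2rt/m)^m.\tag{4.7}$$

Put $d=\lfloor u/m\rfloor\ge u/(2m)$. The Fejér polynomial
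$$F(\cos t)=\frac{\sin^2(dt/2)}{d^2\sin^2(t/2)}$$
has degree $d-1$. It satisfies $0\le F(z^Tw)\le\min\{1,4/(d\|z-w\|_2)^2\}$ for $z,w\in\mathbb S$. Fix $x\in\Delta_m$ and let
$$Q(y):=\sum_{\eta\in\{\pm1\}^m}F\Big(\sum_i\eta_i\sqrt{x_iy_i}\Big)^m.$$
Then $Q\in P_{r-n}$, $Q(x)\ge1$, and
$$0\le Q(y)\le2^m\min\Big\{1,\Big(\frac2{d\,h(x,y)}\Big)^{2m}\Big\}.$$
For $p\in P_n$, interpolating $pQ$ on $X$ gives $|p(x)|\le\|p\|_X\sum_{\theta\in X}Q(\theta)$.

Group the points by the least integer $j\ge0$ with $d\,h(x,\theta)\le2^j$. Since $u\le r$, inequality (4.7) yields
$$\sum_{\theta\in X}Q(\theta)\le\sum_{j\ge0}(C2^jr/u)^m\,2^m4^{-(j-2)m}\le(C'r/u)^m.\qquad\square$$

For larger sets we work separately in each Hellinger ball. When $m\ge n$, the points are obtained by thinning regular grids of much higher order.

**Theorem 4.2** *There is an absolute constant $C_0\ge2$ with the following property. Let $0<\rho\le1$, and suppose that $\phi:=n\rho\sqrt{\nu/m}\le\nu$. Then some set $X$ with $|X|\le(C_0/\rho)^{m-1}$ has $\sigma_n(X)\le\cosh(C\phi)$.*

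*Proof.* Cover $\Delta_m$ as in Lemma 2.1. It suffices to select at most $C^m$ points for each ball $U(a,\rho)$, and to bound $\|p\|_X$ from below when $\|p\|=|p(x)|=1$ for some $x\in U(a,\rho)$.

*Case 1: $m\le n$ and $\phi=n\rho\le1/4$.* Select $a$. On a great circle through $\sqrt x$ and $\sqrt a$, the function $\tilde p$ has an extremum at $\sqrt x$. So
$$|p(a)|\ge1-\tfrac12(2n)^2(2\rho)^2=1-8\phi^2\ge1/\cosh(6\phi).$$

*Case 2: $m\le n$ and $1/4<\phi\le m$.* Put $D=\lceil200\phi\rceil$ and $L=\lceil m/D\rceil$, so that $m\le LD\le201m$. Let $Y\subset\mathbb B$ be Fekete points for degree $LD$. Then $|Y|\le4^{LD}\le C^m$.

As in [3], applying the Fekete bound to $q^L$ gives $\|q\|_{\mathbb B}\le4^D\|q\|_Y$ for $\deg q\le D$. Select $\psi(Y)$, with $\psi$ from Lemma 2.2. Then
$$1\le16^{-D}+4^D\big(\|p\|_X+16^{-D}\big),$$
so $\|p\|_X\ge4^{-D}/2\ge1/\cosh(C\phi)$.

*Case 3: $m\ge n$.* Put $R=\lfloor m/\rho^2\rfloor\ge n$ and $\lambda=\lambda(n,R)$. Then $1<\lambda\le(2e)^m$, and $\lambda\le\cosh(C\phi)$ by Lemma 3.1. Let $\mathcal K$ be the set of at most $n$ orders $k$ with $w_k\neq0$ in (3.6).

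Give each $\alpha$ with $|\alpha|=k\in\mathcal K$ a probability proportional to $\max_{y\in U(a,\rho)}\frac{k!}{\alpha!}y^\alpha$. This distribution does not depend on $p$. By Lemma 3.3 its normalizing sum is at most $C^m$.

By Lemma 3.2, $|B_k(p)(x)|\ge1/\lambda$ for some $k\in\mathcal K$. Since $|p|\le1$, the indices with $|p(\alpha/k)|>\lambda^{-2}$ carry weight at least $1/(1+\lambda)$ in $B_k(p)(x)$. Hence one of the two sets
$$\{\alpha:\pm p(\alpha/|\alpha|)-\lambda^{-2}>0\}$$
has probability at least $C^{-m}$.

As $\dim P_n\le4^m$, Theorem 2.1 provides $C^m$ indices that meet every such set. Select the corresponding points $\alpha/|\alpha|$. Then $\|p\|_X\ge\lambda^{-2}\ge1/\cosh(C\phi)$. □

*Proof of the upper bound in Theorem 1.1.* If $m\le n$ and $r\le C_0n$, then $n/u\ge1/C_0$. So $\Phi\ge cm$, and Theorem 4.1 gives $\ln\sigma(m,n,r)\le C\Phi$, which suffices.

If $r\ge C_0\max(m,n)$, use Theorem 4.2 with $\rho=C_0m/r$. Here $\phi=C_0\Phi_0\le\nu$, and $|X|\le(r/m)^{m-1}\le N(m,r)$.

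In the remaining case $m>n$ and $r<C_0m$, so $s\asymp r$ and $\Phi\asymp\sqrt{n^3/r}$. For $r=n$ use (1.2). For $r>n$ take $\bigcup_{k\le s-1}\Delta(m,k)$. This set has at most $\binom{m+s-1}{s-1}=\frac smN(m,s)\le N(m,r)$ points. Its norming constant is at most $\lambda(n,s-1)\le\cosh(C\Phi)$. □

## 5 Lower bounds

There are two obstructions. Every small set leaves a hole in which a polynomial can peak. When $r$ is close to $n$, there is in addition a polynomial of slightly higher degree that vanishes on the set and is close to $P_n$.

### 5.1 Polynomials with a peak

**Lemma 5.1** *Let $L,d$ be positive integers, let $b\in\Delta_k$ have all $b_j\ge1/(2L)$, and let $0<\tau\le1$. Put $\Omega=\{y\in\mathbb R^k:y\ge0,\ \sum y_j\le1\}$. There is a polynomial $g$ of degree at most $L+k+d$ such that $g(b)=1$, $|g|\le1$ on $\Omega$, and*
$$|g(y)|\le1/\cosh(d\tau)\qquad(y\in\Omega,\ \|y-b\|_1\ge\tau).$$

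*Proof.* Put $t_0=\sqrt{1-\tau^2/4}$ and $w(y)=\sum_j(y_j-b_j)/(2b_j)$. Note that $w\le L$ on $\Omega$. Define
$$G(y):=\Big(1-\frac{w(y)}L\Big)^L\sum_{\eta\in\{\pm1\}^k}T_{2d}\Big(\frac1{t_0}\sum_j\eta_j\sqrt{b_jy_j}\Big)\prod_j\frac{(1+\eta_j\sqrt{y_j/b_j})^2}4.$$
The sum is even in each $\sqrt{y_j}$, so $G$ is a polynomial of the stated degree. At $y=b$ only $\eta=(1,\dots,1)$ contributes. Thus
$$G(b)=T_{2d}(1/t_0)=\cosh\big(2d\operatorname{artanh}(\tau/2)\big)\ge\cosh(d\tau).$$

The products are nonnegative, and their sum over $\eta$ is $\prod_j\frac{1+y_j/b_j}2\le e^{w(y)}$. Also $0\le(1-w/L)^L\le e^{-w}$. Consequently
$$|G(y)|\le\max_{|t|\le t(y)}|T_{2d}(t/t_0)|,\qquad t(y):=\sum_j\sqrt{b_jy_j}\le1.$$
By the Cauchy–Schwarz inequality, $\|y-b\|_1^2\le4(1-t(y)^2)$. So $\|y-b\|_1\ge\tau$ implies $t(y)\le t_0$, and then $|G(y)|\le1$. Take $g=G/G(b)$. □

Lemma 5.1 needs a degree larger than the number of variables. We remove this restriction by merging coordinates at random, an idea known in distribution testing as domain compression [1].

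**Lemma 5.2** *Let $n\ge2$ and $0<\rho\le1$. Let $a\in\Delta_m$ have $M$ nonzero coordinates, all in $[1/(2M),2/M]$. There is a $p\in P_n$ with $p(a)=1$ and*
$$|p(x)|\le1/\cosh\big(cn\rho\sqrt{\min(1,n/M)}\big)\qquad(x\in\Delta_m,\ \|x-a\|_1\ge2\rho).$$

*Proof.* The points $x$ in question satisfy $\sum_i(a_i-x_i)_+\ge\rho$. If $n<20$, take $p=1-\frac12\|x-a\|_2^2$. At these points $0\le p\le1-\rho^2/(2M)\le1/\cosh(\rho/\sqrt M)$.

Now let $n\ge20$, and put
$$\ell=\min(M,\lfloor n/20\rfloor),\qquad d=\lceil n/2\rceil,\qquad\tau=\frac\rho{64}\sqrt{\ell/M},\qquad v=d\tau.$$
Then $v\asymp n\rho\sqrt{\min(1,n/M)}$.

Split the support of $a$ into blocks $S_1,\dots,S_\ell$ with sizes in $[M/(2\ell),2M/\ell]$. For independent random signs $\eta_i$, define a linear map into $\mathbb R^{2\ell}$ by
$$(A_\eta x)_{j,\pm}:=\sum_{i\in S_j}\frac{2\pm\eta_i}4x_i.$$
It maps $\Delta_m$ into $\Omega$, and $b=A_\eta a\in\Delta_{2\ell}$ has coordinates at least $1/(16\ell)$. Let $g_\eta$ be given by Lemma 5.1 with $L=8\ell$. Put $p(x):=\mathbb E\,g_\eta(A_\eta x)$. Then $p(a)=1$ and $\deg p\le10\ell+d\le n$.

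Fix $x$ with $\|x-a\|_1\ge2\rho$, and let
$$D_j=\sum_{i\in S_j}(a_i-x_i)_+\le\frac4\ell,\qquad Z_j=\sum_{i\in S_j}\eta_i(x_i-a_i).$$
We have $\sum_jD_j\ge\rho$, $\mathbb EZ_j^2\ge D_j^2\ell/(2M)$ and $\mathbb EZ_j^4\le3(\mathbb EZ_j^2)^2$. By the Paley–Zygmund inequality, each of the independent events $|Z_j|\ge D_j\sqrt{\ell/(8M)}$ has probability at least $3/16$.

Let $W$ be the sum of $D_j$ over the events that occur. If $W\ge3\rho/32$, then
$$\|A_\eta x-b\|_1\ge\tfrac12\sum_j|Z_j|\ge\tau.$$
Put $\omega=\mathbb P(W<3\rho/32)$. From $W\le\sum D_j$ and $\mathbb EW\ge\frac3{16}\sum D_j$ we get $\omega\le29/32$.

If $\ell=M$, the blocks are singletons and $\omega=0$. Otherwise $\ell\ge n/40$, so $v\le\rho\ell$. Chernoff's bound for summands in $[0,4/\ell]$ then gives $\omega\le e^{-3\rho\ell/512}\le e^{-v/200}$. In both cases,
$$|p(x)|\le\omega+\frac{1-\omega}{\cosh v}\le\min\Big\{1-\frac3{32}\Big(1-\frac1{\cosh v}\Big),\ 3e^{-v/200}\Big\}\le\frac1{\cosh(cv)}.$$
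For the last step, use the first term when $v$ is bounded and the second when $v$ is large. □

**Theorem 5.1** *For $2\le n\le r$ one has $\sigma(m,n,r)\ge\cosh(c\Phi_0)$.*

*Proof.* Let $|X|\le N(m,r)$. It suffices to find $a$ as in Lemma 5.2, at $\ell_1$-distance at least $2\rho$ from $X$, with $M\asymp s$ and $\rho\asymp s/r$. Indeed, then $n\rho\sqrt{\min(1,n/M)}\asymp\Phi_0$.

Suppose that $m\le2^{15}r$. Take $M=m$ and $\rho=m/(60(m+r))$, and measure volume in the first $m-1$ coordinates. The set of $a\in\Delta_m$ with all $|a_i-1/m|\le1/(2m)$ has volume at least $(2m)^{-(m-1)}$. To see this, choose the deviations $a_i-1/m$ one at a time, keeping their partial sums in $[-1/(2m),1/(2m)]$.

Since $(m-1)!\ge(m/e)^{m-1}$, the points within $\ell_1$-distance $2\rho$ of $X$ have volume at most
$$N(m,r)\frac{(4\rho)^{m-1}}{(m-1)!}\le\Big(\frac{4e^2\rho(m+r)}{m^2}\Big)^{m-1}<(2m)^{-(m-1)}.$$
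So a suitable $a$ exists.

Suppose that $m>2^{15}r$. Take $M=4r$ and $\rho=1/4$, and let $a$ be uniform on a random $M$-subset $S$. If $\|x-a\|_1<1/2$, then $S$ contains at least $2r$ of the at most $8r$ indices with $x_i\ge1/(2M)$. The probability that this happens for some $x\in X$ is at most
$$(2em/r)^r\,2^{8r}(4r/m)^{2r}=(2^{13}er/m)^r<1.\qquad\square$$

### 5.2 Sets of nearly minimal size

Let $m\ge3$ and $\mu=(m-2)/2$, and give $\mathbb S$ its uniform probability measure. The space $H_K$ of spherical harmonics of degree $K$ has dimension $d_K\le2\binom{K+m-2}{m-2}$. Its reproducing kernel is $d_KR_K(z^Tw)$, where $R_K$ is the normalized Gegenbauer polynomial. By [16, §4.9],
$$R_K(\cos t)=\sum_{j=0}^K\frac{A_\mu(j)A_\mu(K-j)}{A_{2\mu}(K)}\cos\big((K-2j)t\big),\qquad A_a(j):=\frac{\Gamma(j+a)}{\Gamma(a)\,j!}.\tag{5.8}$$

**Lemma 5.3** *For $k>n$, the uniform distance on $[-1,1]$ from $R_{2k}$ to the polynomials of degree at most $2n$ is at most $C^m\big(\frac{m+k-n}{m+k}\big)^\mu$.*

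*Proof.* For $a\ge1/2$, Stirling's formula gives
$$A_a(j)\asymp(1+j/a)^{a-1}\,a^{-1/2}\Big(\frac{j+a}{j+1}\Big)^{j+1/2}.$$
The last factor lies in $[1/2,e^a]$. So for $a\in\{\mu,\mu+1,2\mu\}$, the number $A_a(j)$ is within a factor $C^m$ of $(1+j/m)^{a-1}$.

Delete from (5.8), with $K=2k$, the terms with $j<k-n$ or $j>k+n$. Since $\sum_{j\le k-n}A_\mu(j)=A_{\mu+1}(k-n)$, the error is at most
$$2A_{\mu+1}(k-n)\,\frac{\max_{k\le i\le2k}A_\mu(i)}{A_{2\mu}(2k)}\le C^m\Big(1+\frac{k-n}m\Big)^\mu\Big(1+\frac km\Big)^{-\mu}.\qquad\square$$

**Theorem 5.2** *For $m\ge3$ and $2\le n\le r$ one has $\sigma(m,n,r)\ge C^{-m}(n/u)^{(m-2)/4}$.*

*Proof.* Let $|X|\le N(m,r)$ and $\sigma=\sigma_n(X)<\infty$. Let $V$ be the space of polynomials in $P_{r+u}$ that vanish on $X$.

Put $b_k=N(m,k)-N(m,k-1)=\binom{k+m-2}{m-2}$. Then $\dim V\ge\sum_{k=r+1}^{r+u}b_k$. The $b_k$ increase, $u\ge r-n$, and $d_{2k}\le2^{m-1}b_k$. Therefore
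$$\sum_{k=n+1}^{r+u}d_{2k}\le2^m\dim V.\tag{5.9}$$

Give $V$ the inner product of $L^2(\mathbb S)$. The diagonal of its reproducing kernel has mean $\dim V$. So there are $y\in\Delta_m$ and $f\in V$ with $\|\tilde f\|_{L^2}=1$ and $f(y)^2\ge\dim V$.

By duality there are numbers $c_\theta$ with $\sum_{\theta\in X}|c_\theta|\le\sigma$ such that the signed measure $\delta_y-\sum c_\theta\delta_\theta$ annihilates $P_n$. Lift it to a measure $\zeta$ on $\mathbb S$, by spreading each atom evenly over the sign changes of its square root. Then $\zeta$ has total variation at most $2\sigma$ and annihilates all polynomials of degree at most $2n$. Moreover $\int\tilde f\,d\zeta=f(y)$.

The function $\tilde f$ lies in $\bigoplus_{k\le r+u}H_{2k}$, and its components with $k\le n$ do not contribute to this integral. The Cauchy–Schwarz inequality gives
$$\dim V\le f(y)^2\le\sum_{k=n+1}^{r+u}d_{2k}\iint R_{2k}(z^Tw)\,d\zeta(z)\,d\zeta(w).$$
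In each integral we may subtract from $R_{2k}$ any polynomial of degree at most $2n$. As $m+k-n\le2u$, Lemma 5.3 bounds the integral by $4\sigma^2C^m(u/n)^\mu$. By (5.9) we obtain $1\le\sigma^2C^m(u/n)^\mu$. □

*Proof of the lower bound in Theorem 1.1.* Let $K$ be a large absolute constant. If $n\le K(r-n+\nu)$, then $r\le(1+K)(r-n+\nu)$. So $\Phi\le(1+K)\Phi_0$, and Theorem 5.1 applies.

Otherwise $\nu=s=m$ and $n/u>K$. Theorem 5.2 then gives
$$\ln\sigma(m,n,r)\ge\frac m{12}\ln\frac nu-Cm\ge c\Phi.$$

Finally, for $r=n$ we have $\Phi=\nu\ln(1+n/\nu)\ge1$, which yields the statement about $\Lambda(m,n)$. □

## 6 Complexity analysis

Throughout this section $m\ge3$ and $r\ge2$. We count function evaluations only.

We begin with grid search, using the relative accuracy of [8, 9]. With $\bar p=\max_{\Delta_m}p$, let
$$\epsilon_n(X):=\sup\Big\{\frac{\min_Xp-\underline p}{\bar p-\underline p}:p\in P_n\text{ nonconstant}\Big\}.$$

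**Theorem 6.1** *For $2\le n\le r$,*
$$\inf_{|X|\le N(m,r)}\epsilon_n(X)\asymp\min\Big\{1,\ \frac{n^2\min(m,n)\min(m,r)}{r^2}\Big\}.$$

*Proof.* Normalizing $\underline p=-1$ and $\bar p=0$ shows that $\epsilon_n(X)\le1-1/\sigma_n(X)$. Conversely, if $\underline p=-\|p\|=-1$, the relative error is at least $(1-\|p\|_X)/2$. So $\epsilon_n(X)\asymp1-1/\sigma_n(X)$, and by Theorem 1.1 the infimum has order $\min(1,\Phi^2)$.

If $r\ge2n$, then $\Phi\asymp\Phi_0$. If $r<2n$, both are at least $1/2$. □

Next we allow any deterministic algorithm that evaluates $f$ at no more than $N(m,r)$ adaptively chosen points of $\Delta_m$, and then returns a point $x_f\in\Delta_m$. Put $E_n(f):=\min_{p\in P_n}\|f-p\|$. Let $\kappa(m,n,r)$ be the infimum of the numbers $\kappa$ for which some such algorithm guarantees
$$f(x_f)-\underline f\le\kappa E_n(f)\qquad\text{for all }f\in C(\Delta_m).$$
Thus $\kappa(m,n,r)$ is the unavoidable amplification of the error of a polynomial model.

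**Theorem 6.2** *For $2\le n\le r$,*
$$1+\sigma(m,n,r+1)\le\kappa(m,n,r)\le2+4\sigma(m,n,r).$$
*In particular, $\ln\kappa(m,n,r)\asymp1+\Phi$.*

*Proof.* Evaluate $f$ on a set $X$, and find $p\in P_n$ minimizing $\|f-p\|_X$ by linear programming. If $p^*$ is a best approximation on $\Delta_m$, then $\|p-p^*\|_X\le2E_n(f)$. So $\|f-p\|\le(1+2\sigma_n(X))E_n(f)$. Returning a minimizer of $p$ gives the upper bound.

For the lower bound, run the algorithm on the zero function. Let $X$ consist of its queries and its output, so that $|X|\le N(m,r+1)$. Take $p\in P_n$ with $\|p\|_X\le1$ and $p(a)=\|p\|>1$. Choose a continuous $g$ with $\|g\|\le1$, $g=p$ on $X$ and $g(a)=-1$.

The function $f=g-p$ vanishes on $X$, so the algorithm returns a point with $f(x_f)=0$. But $E_n(f)\le1$ and $\underline f\le-1-\|p\|$. This proves the lower bound.

The last claim follows from Theorem 1.1, since replacing $r$ by $r+1$ changes $\Phi$ by a bounded factor. □

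Finally, for $\beta>0$ consider the smoothness class
$$\mathcal A^\beta:=\{f\in C(\Delta_m):E_k(f)\le(k+1)^{-\beta}\text{ for all }k\ge0\}.$$
Up to scaling factors independent of $m$, it contains the polynomials of any fixed degree and unit norm. For $\beta\le1/2$ it also contains, in the same sense, the functions with Euclidean Lipschitz constant $1$ [8, Theorem 3.2].

**Theorem 6.3** *The least worst-case error $f(x_f)-\underline f$ on $\mathcal A^\beta$ of a deterministic algorithm with $N(m,r)$ evaluations is $n_*^{-\beta}$, up to factors depending only on $\beta$. Here*
$$n_*=\begin{cases}r^{1/3}&\text{if }r\le m,\\ (r^2/m)^{1/3}&\text{if }m\le r\le m^2,\\ r/m&\text{if }r\ge m^2.\end{cases}$$

*Proof.* Note that $n_*=\max\{r/s,(r^2/s)^{1/3}\}\le r$, and that $\Phi_0=\min\{ns,\sqrt{n^3s}\}/r$ for $n\le r$.

If $n_*<4$, any point has error at most $2E_0(f)\le2$. Otherwise put $n=\lfloor n_*/2\rfloor$. Then $\Phi\le2\Phi_0\le2$, and Theorem 6.2 gives error at most $C(n+1)^{-\beta}$.

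For the lower bound, let $X$ be as in the preceding proof. Put $n=\lceil Kn_*\rceil$, with $K$ a large absolute constant. Then $\sigma_n(X)>2$. This follows from Theorem 5.1 if $n\le r+1$, and from $|X|<\dim P_n$ otherwise. So some $p\in P_n$ has $\max p=\|p\|=1$ and $\|p\|_X\le1/2$.

Fix $\chi\in C^\infty[-1,1]$ with $\chi=0$ on $[-1,1/2]$ and $\chi(1)=1$. By Jackson's theorem applied to $\chi$,
$$E_k(\chi\circ p)\le C_\beta(\lfloor k/n\rfloor+1)^{-\beta}\le C_\beta n^\beta(k+1)^{-\beta}.$$
Hence $f=-C_\beta^{-1}n^{-\beta}\,\chi\circ p$ belongs to $\mathcal A^\beta$. It vanishes on $X$, while $\underline f\le-C_\beta^{-1}n^{-\beta}$. □

#### Remarks

The sets in Theorems 4.1 and 4.2 come from extremal and probabilistic arguments, and we make no claim about the cost of constructing them.

The scheme behind Theorem 1.2 is explicit. The operator
$$f\mapsto\frac1{n!}\sum_{k=1}^n(-1)^{n-k}\binom nkk^nB_k(f)$$
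is a projection onto $P_n$ of norm at most $\lambda(n,n)$. It uses at most $1+n/m$ times as many values as interpolation. For $n=2,3,4,5$ the bounds are $3,\ 9,\ 85/3,\ 275/3$, against $3,\ 10,\ 35,\ 126$ in (1.2).

## 7 Conclusion

When the number of variables is at least the degree, no choice of nodes removes the exponential Lebesgue constant from the interpolation method of [8]. By Theorem 6.2, the same loss affects every deterministic method that uses equally few evaluations. Oversampling does remove it, and Theorem 1.1 gives the order of the grid parameter $r$ that is needed.

The constants $c$ and $C$ in Theorem 1.1 do not match, so large norming constants are determined only up to a fixed power. For interpolation without any oversampling and $m\to\infty$, the base of the exponential growth lies between $3.5911\ldots$ and $4$, and its exact value remains open.
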